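# When Do Circuits of LLM Classifiers Beat Cascades?

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit of LLM classifiers uses the answers it has seen to choose which classifier to call next. A cascade fixes the order of its calls in advance and decides only when to stop and what to predict. How much is the extra freedom worth? We answer this for binary classifiers that can be called repeatedly and independently on a prompt. We place no restriction on the pool size or on how accuracies are correlated across prompts.

First, every circuit with budget $B$ can be compiled into a cascade whose expected cost on each prompt is larger by a factor of at most $O(\log^5(B/\delta))$. Its error is larger by at most $\delta$ on every prompt where no classifier is worse than chance. Second, when all prompts are of this kind, two greedy orders built from self-consistency trace the whole optimal cost–error frontier. They lose a factor $1+\varepsilon$ and an additive $\delta$ in error, and $\varepsilon^{-3}$ times a polylogarithmic factor in cost. Third, suppose up to $k$ classifiers are worse than chance on each prompt. For fixed $k$ and a fixed small additive error, the worst-case cost of matching a circuit by a cascade is $B^{3k+1}$ up to logarithmic factors.

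## 1 Introduction

A language model that is asked the same classification question twice may give two different answers. Practitioners therefore combine several calls, often to several models, and must decide which calls are worth their price. The usual design is a cascade, which works through a fixed list until it is confident (Chen et al., 2023; Yue et al., 2024).

Khalaf et al. (2026) proposed a much larger design space. They treat each classifier as a noisy measurement instrument and allow a *circuit* to choose each instrument using all earlier answers. Their optimal circuit comes from a dynamic program with $3^n$ states for a pool of $n$ available calls, and they leave large pools as a challenge. They also derive scaling laws for repeatable instruments that are never worse than chance. In that analysis the circuit knows every instrument's accuracy on the prompt, so it can simply use the best one.

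When the accuracies are hidden, branching looks essential. Early answers reveal what kind of prompt this is, and hence which of many specialists to consult. In general, a decision tree can be exponentially cheaper than any fixed order. This leads to our question:

> *When does choosing the next classifier adaptively change the cost of classification, and by how much?*

For repeatable instruments, we show that the answer is governed by *systematic* noise, meaning instruments that are worse than chance on the prompt. Without such noise, branching saves at most a polylogarithmic factor. To learn anything about a prompt, a circuit must call instruments that differ from fair coins. If none of them is systematically wrong, the direction of any one bias is already the label.

This observation alone gives an overhead polynomial in $1/\delta$ for additional error $\delta$, which is too large to preserve scaling laws. A circuit can also profit from many biases that are each too weak to detect. We show that a weighted vote reproduces this profit to first order. The remainder is of second order, and the chance of detecting one bias outright pays for it.

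**Contributions.** We assume binary labels and responses, and independent repeatable calls. Costs are measured in units of the cheapest call.

- **Circuits compile into cascades.** One cascade matches a given circuit, to additive error $\delta$ and with polylogarithmic overhead, on all prompts without systematic noise at once (Theorem 1). One logarithm is necessary. Without repeated calls the gap can be superpolynomial (Proposition 1).
- **A greedy solution for large pools.** Without systematic noise, the frontier of all circuits reduces to a covering problem, and two greedy lists approximate all of it (Theorem 2). They can be learned in polynomial time from a number of prompts logarithmic in $n$. If accuracies are independent of the label, no labels are needed to learn them (Corollary 1).
- **The exact exponent under systematic noise.** With at most $k$ systematically wrong instruments per prompt, matching a budget-$B$ circuit to a fixed small additive error costs a cascade $\widetilde\Theta_k(B^{3k+1})$ in the worst case (Theorem 3).

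None of these overheads depends on the pool size, the number of latent prompt types, or a separation parameter. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Problem Formulation

A prompt $Z\sim\mathcal P_Z$ has a label $y(Z)\in\{-1,+1\}$. The instrument pool is $\mathcal H=\{1,\dots,n\}$.

**Definition 1 (Instruments and systematic noise).** A call to instrument $i$ costs $c_i\ge1$. On prompt $z$ it returns a value in $\{-1,+1\}$ that equals $y(z)$ with probability $a_i(z)$. Its *bias* is the mean response
$$\mu_i(z)=y(z)\,(2a_i(z)-1).$$
The instrument is *systematically wrong* on $z$ if $a_i(z)<1/2$. We write $k(z)$ for the number of such instruments.

**Assumption 1 (Repeatable independent calls).** Each instrument can be called any number of times. Given the prompt, all calls are independent.

The joint law of $y(Z),a_1(Z),\dots,a_n(Z)$ is arbitrary, so errors may be strongly correlated across prompts.

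**Definition 2 (Circuits and cascades).** A *circuit* is a randomized procedure that, given the responses so far, either calls an instrument or stops and predicts a label. It has *budget* $B\ge1$ if its total cost is at most $B$ on every response sequence. A *cascade* is a circuit that draws a list of instruments, possibly with repetitions, before seeing any response, and calls them in that order. Its stopping rule and prediction may use all responses seen.

We write $\mathsf E_\pi(z)$ and $\mathsf C_\pi(z)$ for the error probability and expected cost of a circuit $\pi$ on $z$. Their averages over $\mathcal P_Z$ are $\mathsf E(\pi)$ and $\mathsf C(\pi)$.

A budget is a mild restriction. By Markov's inequality, truncating $\pi$ at $B=\max\{1,\mathsf C(\pi)/\delta\}$ adds at most $\delta$ to its average error.

**Remark 1 (Embeddings).** Our circuits see the prompt only through the responses. If a circuit also sees an embedding and prompt-dependent prices, the theorems apply conditionally on these. The cascade's list may then depend on them, but still not on any response.

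## 3 Compiling Circuits into Cascades

### 3.1 Screens and Dry Runs

The first ingredient turns a noisy instrument into one that either abstains or reliably reports the sign of its bias.

**Screens.** Fix $K\ge1$ and $\rho\in(0,1/2]$, and put $\Lambda=\ln(2/\rho)$. To *screen* an instrument, draw $\zeta$ uniformly from $(0,1)$ and set $\theta=\max\{\zeta,\rho\}/K$. Call the instrument $\lceil 8\Lambda/\theta\rceil$ times and let $\bar X$ be the average response. The screen *reports* $\operatorname{sign}(\bar X)$ if $|\bar X|\ge\sqrt\theta/2$, and otherwise *abstains*.

A screen makes $O(K\Lambda^2)$ calls on average. It reports with probability at least $\min\{1,K\mu_i^2\}-2\rho$, without knowing the size of $\mu_i$ (Lemma 1).

The second ingredient decides which instruments to screen.

**Dry runs.** A *dry run* of $\pi$ feeds it independent fair signs $\xi_1,\xi_2,\dots$ in place of responses. It makes no calls. It produces a sequence of instruments $i_1,\dots,i_\tau$ and an output $O$. Let $\mathbb P_0$ be its law, and let $\mathcal F_t$ be generated by the circuit's random seed and $\xi_1,\dots,\xi_t$.

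### 3.2 The Compiled Cascade

Let $\pi$ have budget $B$ and let $\delta\in(0,1/2]$. Exchange the names of the labels if necessary, so that $p=\mathbb P_0(O=+1)\le1/2$. If $p=0$, then $\pi$ almost surely predicts $-1$ on every prompt, and the cascade does the same at no cost.

Otherwise let $\mathbb P_+$ be $\mathbb P_0$ conditioned on $O=+1$, and define the weights
$$u_t=\mathbb E_+[\xi_t\mid\mathcal F_{t-1}].$$
Thus $u_t$ measures how strongly the $t$-th response pushes the circuit toward $+1$. Set
$$\rho=\Big(\frac{\delta}{200B}\Big)^2,\qquad K=32\Lambda^2,\qquad R=\lceil32\Lambda\rceil,\qquad m=\lceil64\Lambda^2\rceil .$$

The cascade $\gamma$ performs the following steps. As soon as any screen reports, it stops and predicts the reported sign.

1. Draw $R$ independent dry runs from $\mathbb P_0$, and screen their entries in order.
2. With probability $1-2p$, stop and predict $-1$.
3. Draw $R+1$ independent dry runs from $\mathbb P_+$, and screen their entries in order.
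4. For each step $t$ of the last run, make $m$ fresh calls to $i_t$, with average $\bar X_t$. Let $T=\sum_t u_t\bar X_t$, and let $[T]$ be $T$ clipped to $[-1,1]$. Predict $+1$ with probability $(1+[T])/2$, and $-1$ otherwise.

The dry runs, the screen sizes and the coin in step 2 can all be drawn in advance. Hence $\gamma$ is a cascade. It does not depend on $\mathcal P_Z$.

**Theorem 1 (Prompt-by-prompt simulation).** *Under Assumption 1, for every circuit $\pi$ with budget $B$, every $\delta\in(0,1/2]$ and every prompt $z$,*
$$\mathsf C_\gamma(z)\le O\big(\log^5(B/\delta)\big)\,\mathsf C_\pi(z),$$
*with an absolute implied constant, and*
$$\mathsf E_\gamma(z)\le\mathsf E_\pi(z)+\delta+\Pr(\gamma\text{ stops on a report from an instrument with }a_i(z)<\tfrac12\mid z).$$
*In particular, $\mathsf E_\gamma(z)\le\mathsf E_\pi(z)+\delta$ whenever $k(z)=0$.*

> **Where can a circuit beat its compiled cascade?** Beyond the slack $\delta$, only on prompts where some instrument is worse than chance. Correlated difficulty and hidden specialists are not enough.

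The overhead cannot be made constant, and repeated calls cannot be dispensed with.

**Proposition 1 (Limits of compilation).** *There are populations with unit costs and $k(Z)=0$ that have the following properties.*

*(a) A circuit has error at most $0.01$ and expected cost $O(n)$, but every cascade with error at most $1/4$ has expected cost $\Omega(n\log n)$.*

*(b) When each instrument may be called only once, a circuit has budget $\ell+1$ and error $e^{-\Omega(\ell)}$, but every cascade with error at most $1/4$ has expected cost $\Omega(e^{\sqrt\ell/60})$.*

## 4 Analysis of the Optimal Frontier

Theorem 1 starts from a circuit. This section first shows how to find a competitive cascade without knowing any good circuit. It then determines what changes when systematic noise is present.

### 4.1 Greedy Cascades for Large Pools

The relevant statistic is an instrument's *self-consistency*
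$$\mu_i(z)^2=2\Pr(\text{two calls to }i\text{ agree}\mid z)-1 .$$
For a list $\sigma=(i_1,\dots,i_r)$ and a default label $d$, define
$$W_\sigma(z)=\exp\Big(-\sum_{t}\mu_{i_t}(z)^2\Big),\qquad U(\sigma)=\mathbb E\,W_\sigma(Z),\qquad U_d(\sigma)=\mathbb E\big[W_\sigma(Z)\mathbf 1\{y(Z)\ne d\}\big].$$
Imagine that instrument $i$ abstained with probability $e^{-\mu_i^2}$ and was otherwise correct. Then $U(\sigma)$ would be the share of prompts that the list leaves unanswered. Predicting $d$ on those prompts would give error $U_d(\sigma)$.

The *greedy list* $\sigma^d$ starts empty. It repeatedly extends the current list $\sigma$ by an instrument $i$ that maximizes
$$\frac1{c_i}\left(\frac{U(\sigma)-U(\sigma i)}{U(\sigma)}+\frac{U_d(\sigma)-U_d(\sigma i)}{U_d(\sigma)}\right),\tag{1}$$
where $0/0=0$. On a population of $N$ prompts, each extension takes $O(nN)$ arithmetic operations.

A *greedy cascade* chooses $d$ and a prefix of $\sigma^d$, possibly at random. It screens the prefix with $K=1$ and a suitable $\rho$. It predicts the first report, or $d$ if there is none.

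**Theorem 2 (Two lists trace the frontier).** *Under Assumption 1, let $\pi$ be any circuit with $C=\mathsf C(\pi)<\infty$. Let $\varepsilon,\delta\in(0,1/2]$ and $\Delta=(1+C)/(\varepsilon\delta)$. Some greedy cascade $\gamma$, using prefixes of length $\operatorname{poly}(\Delta)$, satisfies*
$$\mathsf E(\gamma)\le(1+\varepsilon)\mathsf E(\pi)+\delta+\Pr(k(Z)>0),\qquad \mathsf C(\gamma)\le O(\varepsilon^{-3}\log^5\Delta)\,C .$$

The two lists do not depend on $\pi$, $\varepsilon$ or $\delta$. Because $\delta$ enters the cost only through logarithms, polynomial scaling laws are preserved. If $k(Z)=0$ almost surely and circuits attain error $C^{-\alpha+o(1)}$ at cost $C$ for some $\alpha>0$, then so do greedy cascades: take $\varepsilon=1/2$ and $\delta=C^{-\alpha}$.

**Corollary 1 (Learning the lists).** *Fix $C,\varepsilon,\delta$ as above and $\beta\in(0,1/2]$. The lists can be computed from $\operatorname{poly}(\Delta)\log(n/\beta)$ independent labeled prompts, using $\operatorname{poly}(n,\Delta,\log(1/\beta))$ calls and arithmetic operations. With probability at least $1-\beta$, the learned lists satisfy Theorem 2 against every circuit of expected cost at most $C$. If $(a_i(Z))_i$ is independent of $y(Z)$, one list suffices and it can be learned from unlabeled prompts.*

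> **Which instrument should come next?** Without systematic noise, choose the one that is most self-consistent, per unit cost, on the prompts where the earlier instruments were inconsistent.

### 4.2 The Price of Systematic Noise

If $k(z)\le k$, a single report no longer settles the label. The majority of reports from $2k+1$ distinct instruments does. A circuit can therefore learn from $2k$ biased instruments before the label is forced.

Each of those instruments can tell it two things. One is the instrument's identity, among about $B$ candidates. The other is the size of its bias, at about $\sqrt B$ distinguishable levels. This suggests $(B^{3/2})^{2k}$ branches of cost $B$ each, and that count is correct.

**Theorem 3 (The exponent $3k+1$).** *Under Assumption 1, fix an integer $k\ge0$ and $\varepsilon\in(0,1/8]$.*

*(a) For every circuit $\pi$ with budget $B$, some cascade $\gamma$ has expected cost $O_{k,\varepsilon}(B^{3k+1}\log^2(2B))$ and satisfies $\mathsf E_\gamma(z)\le\mathsf E_\pi(z)+\varepsilon$ on every prompt with $k(z)\le k$. All its calls can be made in one parallel round.*

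*(b) For arbitrarily large $B$, there is a population with unit costs and $k(Z)=k$ on which a budget-$B$ circuit has error at most $\varepsilon$. On this population, every cascade with error at most $1/4$ has expected cost $\Omega_{k,\varepsilon}((B/\log B)^{3k+1})$.*

Thus a single systematically wrong instrument per prompt raises the worst-case cost of a fixed order from nearly linear to nearly quartic in $B$.

## 5 Conclusion

For repeatable binary instruments, the worst-case value of branching is determined, up to logarithms, by the number of instruments that are worse than chance on a prompt. When that number is zero, a greedy covering rule approximates the optimal circuit for pools of any size.

The bounds are asymptotic, and they do not rule out useful gains from branching at one or two calls per prompt. The best overhead in Theorem 1 lies between $\log B$ and $\log^5B$ at constant $\delta$, and we have not determined it. Multiclass labels and instruments that read one another's answers also remain open.

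## Appendix A. Related Work

**Circuits and cascades.** The circuit model, the better-than-chance assumption and the distinction between stochastic and systematic noise are taken from Khalaf et al. (2026). Yue et al. (2024) use inconsistency between repeated answers as the signal to escalate. Theorem 2 gives a design of this kind a guarantee against all circuits. Bouchard (2026) studies the depth of cascades. Li et al. (2026) show that two models suffice asymptotically when accuracies are known.

**Active hypothesis testing.** Chernoff (1959) and Naghshvar and Javidi (2013) prove asymptotic optimality results for sequential designs. Approximation algorithms for noisy tests include those of Chen et al. (2016), Gan et al. (2021) and Jia et al. (2023). They need no better-than-chance assumption, but their guarantees depend on the number of hypotheses and often on noise or separation parameters. The fixed-order algorithms in this literature are compared with the best fixed order. We compare with the best adaptive circuit and allow a continuum of accuracy profiles.

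**Adaptivity with noisy labelers and coins.** Karger et al. (2011) show that nonadaptive crowdsourcing is order-optimal in the worst case over worker distributions. Theorem 1 instead compares with each circuit on each prompt. Malloy et al. (2012) and Jamieson et al. (2016) find logarithmic gaps in the search for a biased coin, and Proposition 1(a) is that known phenomenon in our model.

**Borrowed techniques.** Following a random path of an adaptive policy is standard in stochastic probing (Gupta et al., 2017; Bradac et al., 2019). Those analyses use structure such as submodularity, which classification accuracy lacks. The screen is a randomized form of the work-investment strategy of Levin (1985); see also Berman et al. (2014). Squared bias as the strength of a noisy bit appears in Evans and Schulman (1999). Lemma 3 adapts greedy covering arguments (Feige et al., 2004). Lemma 4 combines rejection sampling from a shared list (Harsha et al., 2010) with the normalizing sum of Shtarkov (1987). The lower bounds in Proposition 1(b) and Theorem 3(b) are variants of the classical address function.

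## Appendix B. Proofs

When a prompt is fixed, we write $\mu_i$ for $\mu_i(z)$ and $\mathbb P_z$ for the law of a real run of $\pi$. A run with budget $B$ has at most $B$ steps, since $c_i\ge1$.

### B.1 Screens and Dry Runs

Call a report *false* if $\mu_i=0$ or the reported sign differs from $\operatorname{sign}\mu_i$.

**Lemma 1 (Screens).** *A screen makes $O(K\Lambda^2)$ calls in expectation. It gives a false report with probability at most $\rho$. It abstains with probability at most $(1-K\mu_i^2)_++2\rho$. Consequently, independent screens of $i_1,\dots,i_r$ all abstain with probability at most $\exp(-K\sum_t\mu_{i_t}^2)+2r\rho$.*

*Proof.* The cost bound follows from $\mathbb E[1/\theta]=K(1+\ln(1/\rho))$.

Given $\theta$, Hoeffding's inequality gives $|\bar X-\mu_i|<\sqrt\theta/2$ except with probability $2e^{-\Lambda}=\rho$. When this holds, no report is false, and the screen reports if $\mu_i^2\ge\theta$. Moreover,
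$$\Pr(\theta>\mu_i^2)\le\Pr(\zeta>K\mu_i^2)+\Pr(\zeta<\rho)=(1-K\mu_i^2)_++\rho .$$
The last claim uses $(1-x)_+\le e^{-x}$ and the inequality $\prod x_t\le\prod x'_t+\sum(x_t-x'_t)_+$ for numbers in $[0,1]$. ∎

For a dry run, define
$$H_t=\sum_{r\le t}\mu_{i_r}^2,\qquad L_t=\prod_{r\le t}(1+\xi_r\mu_{i_r}).$$
Then $L_t$ is the density of $\mathbb P_z$ with respect to $\mathbb P_0$ on $\mathcal F_t$. For a tolerance $s\in(0,1/4]$, put
$$\kappa=\frac{s^2}{2\Lambda},\qquad S_t=\sum_{r\le t}\xi_r\mu_{i_r}\mathbf 1\{H_r\le\kappa\},\qquad \mathcal B=\{\max_t|S_t|>s\}.$$
All three processes are frozen at $\tau$. We write $H,L,S$ for their final values.

**Lemma 2 (Dry runs).** *We have $\mathbb E_0S=0$ and $\mathbb P_0(\mathcal B\mid\mathcal F_0)\le\rho$. Whenever $H_t\le\kappa$,*
$$L_t\ge1+S_t-H_t.\tag{2}$$
*If $K\ge2\Lambda^2/s^2$, then for each label $o$,*
$$\mathbb E_0\big[e^{-KH}\mathbf 1\{O=o\}\big]\le\frac{\mathbb P_z(O=o)}{1-2s}+2\rho,\tag{3}$$
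$$\mathbb E_0\sum_{t\le\tau}c_{i_t}e^{-KH_{t-1}}\le\Big(\frac1{1-2s}+2B\rho\Big)\mathsf C_\pi(z).\tag{4}$$

*Proof.* Both $i_r$ and $H_r$ are $\mathcal F_{r-1}$-measurable. So $S_t$ is a martingale with predictable coefficients whose squares sum to at most $\kappa$. Hence $\exp(xS_t-x^2\langle S\rangle_t/2)$ is a supermartingale for every real $x$. The maximal inequality with $x=\pm s/\kappa$ gives $\mathbb P_0(\mathcal B\mid\mathcal F_0)\le2e^{-s^2/2\kappa}=\rho$.

If $H_t\le\kappa$, every bias encountered has absolute value at most $1/2$. The inequality $\ln(1+x)\ge x-x^2$ then gives $L_t\ge e^{S_t-H_t}$, which implies (2).

Next, on every path,
$$e^{-KH_t}\le\frac{L_t}{1-2s}+\rho+\mathbf 1_{\mathcal B}.$$
Indeed, if $H_t>\kappa$, the left side is at most $e^{-\Lambda}\le\rho$. If $H_t\le\kappa$ and $\mathcal B$ does not occur, then (2) gives $L_t\ge1-s-\kappa\ge1-2s$.

Multiplying this inequality at the final time by $\mathbf 1\{O=o\}$ and taking expectations gives (3). For (4), multiply it at time $t-1$ by the predictable quantity $c_{i_t}\mathbf 1\{t\le\tau\}$ and sum. The terms with $L_{t-1}$ contribute $\mathsf C_\pi(z)/(1-2s)$. The event $\{\tau\ge1\}$ is $\mathcal F_0$-measurable, so the other terms contribute at most $2B\rho\,\mathbb P_0(\tau\ge1)$. Finally, $\mathbb P_0(\tau\ge1)=\mathbb P_z(\tau\ge1)\le\mathsf C_\pi(z)$. ∎

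### B.2 Proof of Theorem 1

Assume $p>0$. Take $s=1/4$ in Lemma 2, so that $\kappa=1/(32\Lambda)$. Define
$$\varphi=\min\{1,H/\kappa\},\qquad h=\mathbb E_0\varphi,\qquad h_+=\mathbb E_+\varphi,\qquad g=\mathbb E_+S,\qquad f=\mathbb P_z(O=+1).$$
Note that $ph_+\le h$.

**Step 1: the circuit is linear up to a controlled remainder.** On every path,
$$L\ge1+S-2\varphi-B\mathbf 1_{\mathcal B}.$$
For $H\le\kappa$ this follows from (2) and $H\le\varphi$. For $H>\kappa$ the right side is negative, because $|S|\le B$ always and $|S|\le1/4$ outside $\mathcal B$.

Integrate over $\{O=+1\}$ and over its complement, using $\mathbb E_0S=0$:
$$f\ge p(1+g)-2ph_+-B\rho,\qquad 1-f\ge1-p(1+g)-2h-B\rho.\tag{5}$$
The same bounds on $S$ give
$$p|g|\le p/4+B\rho.\tag{6}$$

**Step 2: the voting weights are small.** Let $V=\sum_{t\le\tau}u_t^2$ and $M_t=\mathbb P_0(O=+1\mid\mathcal F_t)/p$. Under $\mathbb P_+$, we have $M_t=M_{t-1}(1+u_t\xi_t)$ and $M_\tau=1/p$. Also,
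$$\mathbb E_+\big[(1+u_t\xi_t)^{-1/2}\mid\mathcal F_{t-1}\big]=\frac{\sqrt{1+u_t}+\sqrt{1-u_t}}2\le e^{-u_t^2/8}.$$
Therefore $M_t^{-1/2}\exp(\sum_{r\le t}u_r^2/8)$ is a $\mathbb P_+$-supermartingale. Its initial mean is $\mathbb E_0M_0^{1/2}\le1$. It follows that $\mathbb E_+e^{V/8}\le p^{-1/2}$, and so
$$p\,\mathbb P_+(V>8\Lambda)\le\rho.\tag{7}$$

**Step 3: the vote reproduces the linear term.** Regard $T$ as defined whether or not the cascade reaches step 4, and let $v=\mathbb E\,[T]$ be the mean of its clipped value. By the definition of $u_t$,
$$g=\mathbb E_+\nu,\qquad\text{where }\nu=\sum_tu_t\mu_{i_t}\mathbf 1\{H_t\le\kappa\}.$$
Condition on the last dry run. If $V\le8\Lambda$, Cauchy–Schwarz gives $|\nu|\le\sqrt{V\kappa}\le1/2$.

If also $H\le\kappa$, then $T$ has conditional mean $\nu$. Hoeffding's inequality gives $\Pr(|T-\nu|>x)\le2e^{-4\Lambda x^2}$, since $m\ge8\Lambda V$. Clipping therefore changes the mean by at most
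$$\int_{1/2}^\infty2e^{-4\Lambda x^2}\,dx\le e^{-\Lambda}/\Lambda\le\rho .$$

If $V\le8\Lambda$ and $H>\kappa$, then $|[T]-\nu|\le2=2\varphi$. If $V>8\Lambda$, then $|[T]-\nu|\le2B$. Combining the three cases with (7),
$$p|v-g|\le2ph_++3B\rho .$$
Put $\hat f=p(1+v)\in[0,1]$. By (5),
$$\hat f\le(f+4B\rho)+4ph_+,\qquad 1-\hat f\le(1-f+4B\rho)+4h.\tag{8}$$

**Step 4: the screens pay for the remainder.** We claim that
$$e^{-Rh_+/2}\hat f\le f+4B\rho,\qquad e^{-Rh/2}(1-\hat f)\le1-f+4B\rho.\tag{9}$$

If $h_+>1/16$, the first left side is at most $e^{-R/32}\le\rho$. If $h_+\le1/16$, then (5) and (6) give $f+4B\rho\ge p/4$. Now (8) gives $\hat f\le(f+4B\rho)(1+16h_+)$, and $R\ge32$ proves the first inequality.

The case $h>1/16$ of the second inequality is the same. If $h\le1/16$, then (5), (6) and $p\le1/2$ give $1-f+4B\rho\ge3/8-2h\ge1/4$. So $1-\hat f\le(1-f+4B\rho)(1+16h)$, which completes (9).

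Let $w$ be the probability that all screens in step 1 abstain. Let $w_+$ be the corresponding probability for the first $R$ runs of step 3, given that this step is reached. Since $e^{-KH}\le e^{-\varphi}\le1-\varphi/2$, Lemma 1 gives
$$w\le e^{-Rh/2}+2RB\rho,\qquad w_+\le e^{-Rh_+/2}+2RB\rho .$$

These two groups of screens, the coin in step 2 and the vote are independent. The screens of the last run can only make it less likely that the vote is used. Hence the probability of predicting $+1$ with no report is at most $w_+\hat f$. The probability of predicting $-1$ with no report is at most
$$w\big(1-2p+p(1-v)\big)=w(1-\hat f).$$
By (9), for each label $o$,
$$\Pr(\gamma\text{ predicts }o\text{ with no report})\le\mathbb P_z(O=o)+4B\rho+2RB\rho .$$

Apply this with $o=-y(z)$. There are at most $3RB$ screens, so a false report occurs with probability at most $3RB\rho$. Any other report equals $y(z)$ unless its instrument is systematically wrong. The additive terms total at most
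$$6RB\rho\le198\Lambda B\rho\le198B\sqrt\rho\le\delta,$$
where $\Lambda\le\rho^{-1/2}$ because $\rho\le200^{-2}$. This proves the error bound.

**Step 5: cost.** The $t$-th screen of a run starts only if the earlier screens of that run abstain. Its size is independent of that event. By Lemma 1, the expected cost of screening a given run is at most $O(K\Lambda^2)\,Q$, where
$$Q=\sum_{t\le\tau}c_{i_t}\big(e^{-KH_{t-1}}+2B\rho\big).$$
The vote takes place only if all screens of its run abstain, so its expected cost is at most $mQ$.

Inequality (4), together with $B^2\rho\le1$ and $\mathbb P_0(\tau\ge1)\le\mathsf C_\pi(z)$, gives $\mathbb E_0Q=O(\mathsf C_\pi(z))$. The runs from $\mathbb P_+$ are used only if an independent coin of probability $2p$ succeeds, and $2p\,\mathbb E_+Q\le2\,\mathbb E_0Q$. The total cost is therefore $O(RK\Lambda^2+m)\,\mathsf C_\pi(z)=O(\Lambda^5)\,\mathsf C_\pi(z)$. ∎

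### B.3 Proofs for Greedy Cascades

For a list $\sigma=(i_1,\dots,i_r)$, define its total price and its covering cost by
$$c(\sigma)=\sum_tc_{i_t},\qquad \Gamma(\sigma)=\sum_tc_{i_t}\,U(i_1,\dots,i_{t-1}).$$
For a nonempty list, $1\le\Gamma(\sigma)\le c(\sigma)$.

**Lemma 3 (Greedy covering).** *Let $A=8(1+\ln(1/\delta))/\varepsilon$. For every finite list $\sigma^*$ and label $d$, some prefix $\sigma$ of $\sigma^d$ satisfies*
$$U_d(\sigma)\le(1+\varepsilon)U_d(\sigma^*)+\delta,\qquad\Gamma(\sigma)\le A\,\Gamma(\sigma^*),\qquad c(\sigma)\le A\,\Gamma(\sigma^*)/\delta .$$

*Proof.* If $\sigma^*$ is empty, take the empty prefix. Otherwise write $\Gamma^*=\Gamma(\sigma^*)$. Let $\sigma'$ be a greedy prefix that violates the first inequality, and put $u=U(\sigma')$. Then $u\ge U_d(\sigma')>\delta$.

For $G\in\{U,U_d\}$ and any list $\alpha$, the inequality $1-\prod x_j\le\sum(1-x_j)$ gives
$$G(\sigma')-G(\alpha)\le G(\sigma')-G(\sigma'\alpha)\le\sum_{i\in\alpha}\big(G(\sigma')-G(\sigma'i)\big),$$
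where the sum counts repetitions. So if $G(\alpha)\le(1-r)G(\sigma')$ with $r>0$, the largest score in (1) is at least $r/c(\alpha)$. There are two cases.

- If $U(\sigma^*)\le u/2$, let $\alpha$ be the shortest prefix of $\sigma^*$ with $U(\alpha)\le u/2$. Take $G=U$ and $r=1/2$.
- Otherwise take $\alpha=\sigma^*$, $G=U_d$ and $r=\varepsilon/2$.

In both cases every entry of $\alpha$ has weight greater than $u/2$ in $\Gamma^*$, so $c(\alpha)\le2\Gamma^*/u$. The greedy choice $i$ therefore satisfies
$$c_i\,U(\sigma')\le\frac{4\Gamma^*}{\varepsilon}\sum_{G\in\{U,U_d\}}\frac{G(\sigma')-G(\sigma'i)}{G(\sigma')}.$$

Sum this over any initial sequence of steps taken from violating prefixes. Both functions exceed $\delta$ before the last step. So, for each function, the earlier relative decreases sum to at most $\ln(1/\delta)$, and the last is at most $1$. The resulting prefix has covering cost at most $A\Gamma^*$.

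Each step contributes more than $\delta c_i\ge\delta$ to that cost. Hence the first inequality holds after finitely many steps, and the bound on $c(\sigma)$ follows. ∎

**Proof of Theorem 2.** It suffices to prove the error bound with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Truncate $\pi$ at $B=\max\{1,C/\delta\}$. Apply Lemma 2 with
$$s=\varepsilon/4,\qquad\rho=\delta/B,\qquad K=\lceil2\Lambda^2/s^2\rceil .$$

Draw a dry run. Let $d$ be its output, and let $\sigma^*$ list its entries with each repeated $K$ times. This pair is independent of $Z$, and $c(\sigma^*)\le KB$. Averaging (3) with $o=-y(Z)$, and averaging (4), gives
$$\mathbb E\,U_d(\sigma^*)\le(1+\varepsilon)(\mathsf E(\pi)+\delta)+2\delta,\qquad\mathbb E\,\Gamma(\sigma^*)\le3KC.\tag{10}$$

For each outcome $(\sigma^*,d)$, choose the prefix $\sigma$ given by Lemma 3. Its total price, and so its length, is at most $D=AKB/\delta=\operatorname{poly}(\Delta)$. Screen it with parameters $1$ and $\rho'=\delta/(3D^2)$.

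On a prompt with $k(z)=0$, an error requires either a false report, or no report together with $y(z)\ne d$. By Lemma 1, the average error is at most
$$U_d(\sigma)+3D\rho'+\Pr(k(Z)>0).$$
The expected cost is at most
$$O\big(\log^2(1/\rho')\big)\big(\Gamma(\sigma)+2D\rho'c(\sigma)\big)=O(\log^2\Delta)\,\Gamma(\sigma).$$

Now average over the dry run and use Lemma 3 and (10). The error is at most $(1+\varepsilon)^2\mathsf E(\pi)+O(\delta)+\Pr(k(Z)>0)$. The cost is $O(AK\log^2\Delta)\,C=O(\varepsilon^{-3}\log^5\Delta)\,C$. ∎

**Proof of Corollary 1.** Let $D$ be as above. It is nondecreasing in $C$, and at most $(n+1)^D$ lists have total price at most $D$. Draw
$$N=O\big(D^2\delta^{-2}(D\log(n+1)+\log(1/\beta))\big)$$
prompts. On each prompt, estimate every $\mu_i^2$ by the square of a sample mean of $O(D^4\delta^{-2}\log(nN/\beta))$ calls.

By Hoeffding's inequality and a union bound, two things hold with probability at least $1-\beta$. All the estimates are within $\delta/D^2$. Also, the empirical versions of $U$ and $U_d$ are within $2\delta/D$ of the true values on all these lists. The empirical and true covering costs then differ by at most $2\delta\le1$. Both are at least $1$ on nonempty lists, so they are within a factor of two.

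Apply Lemma 3 to the empirical population in the proof of Theorem 2. The resulting prefixes still have total price at most $D$. Transferring the bounds to the true population loses $O(\delta)$ in error and a constant factor in cost, so it remains only to rescale $\delta$.

If the accuracies are independent of the label, then $U_d=\Pr(y(Z)\ne d)\,U$. Use the same identity to define the empirical $U_d$. Rule (1) then maximizes $(U(\sigma)-U(\sigma i))/c_i$, which involves no labels. ∎

### B.4 Proof of Theorem 3

The upper bound needs a way to imitate $\ell$ calls to an unknown instrument using only about $\sqrt\ell$ strings fixed in advance.

**Lemma 4 (Response strings).** *For every $\ell\ge1$ and $\eta\in(0,1/2]$, one can draw $J=O(\sqrt\ell\log(1/\eta))$ random strings in $\{-1,+1\}^\ell$, before making any call, with the following property. After $2\ell$ calls to an instrument, one can select a string whose law is within total variation $\eta$ of $\ell$ independent responses. Neither the draw nor the selection rule depends on the bias.*

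*Proof.* Let $b_{\ell,q}$ be the binomial probability mass function. We use the standard estimate that $\max_jb_{\ell,q}(j)$ is within absolute constant factors of $(1+\ell q(1-q))^{-1/2}$. If $\ell q$ is an integer, the maximum is attained there.

Let $P_r$ be the law of the first half of a uniformly random string of length $2\ell$ with $r$ plus signs, and put $q=r/(2\ell)$. If $\omega$ has $j$ plus signs, then
$$P_r(\omega)=q^j(1-q)^{\ell-j}\,\frac{b_{\ell,q}(r-j)}{b_{2\ell,q}(r)}\le O(1)\,(j/\ell)^j(1-j/\ell)^{\ell-j}.$$
Put $P^*(\omega)=\max_rP_r(\omega)$. Then
$$\Sigma:=\sum_\omega P^*(\omega)\le O(1)\sum_{j=0}^\ell\big(1+j(\ell-j)/\ell\big)^{-1/2}=O(\sqrt\ell).$$

Draw $J=\lceil\Sigma\ln(1/\eta)\rceil$ independent candidates from $P^*/\Sigma$. Let $r$ be the number of plus signs among the $2\ell$ calls. Accept each candidate $\omega$ independently with probability $P_r(\omega)/P^*(\omega)$. Select the first accepted candidate, or the first candidate if none is accepted.

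Each candidate is accepted with probability $1/\Sigma$, so all are rejected with probability at most $\eta$. Given $r$, the first accepted candidate has law $P_r$. By exchangeability, averaging $P_r$ over $r$ gives exactly the law of $\ell$ independent responses. ∎

**Proof of part (a).** Use screens with $K=4(2k+1)/\varepsilon^2$ and $\rho=\varepsilon^2/(8B)$. We compare three procedures.

Each procedure runs $\pi$ and maintains a set of *marked* instruments, initially empty. Whenever $\pi$ requests an unmarked instrument, the procedure first screens it. If the screen reports, the instrument is marked and the sign is recorded. At the $(2k+1)$-th mark, the procedure stops and predicts the majority of the recorded signs. If $\pi$ finishes first, the procedure returns its prediction.

The procedures differ in how they answer each request of $\pi$, after any screen.

- Procedure I always makes a fresh call.
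- Procedure II makes a fresh call if the instrument is now marked, and otherwise uses a fair sign.
- Procedure III is like II, but answers for a marked instrument $i$ by reading successive symbols of a string. When $i$ is marked, this string is selected by Lemma 4, with $\ell=\lfloor B/c_i\rfloor$ and $\eta=\varepsilon/(8k+8)$.

*Error of I.* Suppose $k(z)\le k$. If no report is false, at most $k$ of the $2k+1$ recorded signs differ from $y(z)$. The responses given to $\pi$ have their true law. So I has error at most $\mathsf E_\pi(z)+B\rho$.

*From I to II.* The procedures differ only in the answer that follows an abstention. The relative entropy of a sign with mean $\mu$ with respect to a fair sign is at most $\mu^2$. Let $r(\mu)$ be the probability that a screen reports. Lemma 1 gives
$$\mu^2(1-r(\mu))\le r(\mu)/K+2\rho .$$
Indeed, $\mu^2\le(r(\mu)+2\rho)/K$ if $K\mu^2\le1$, and $1-r(\mu)\le2\rho$ otherwise.

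Under I, the expected sum of $r(\mu)$ over all screens is the expected number of reports, which is at most $2k+1$. The chain rule therefore gives
$$D_{\mathrm{KL}}(\mathrm I\,\|\,\mathrm{II})\le\frac{2k+1}K+2B\rho=\frac{\varepsilon^2}2 .$$
By Pinsker's inequality, the errors differ by at most $\varepsilon/2$.

*From II to III.* At most $2k$ strings are selected, so the errors differ by at most $2k\eta\le\varepsilon/4$. Hence III has error at most $\mathsf E_\pi(z)+\varepsilon$.

*Running III in one round.* From any configuration of III, continue as if all later screens abstain, and call this continuation a *segment*. It is determined by the configuration and internal randomness alone. It contains at most $B$ screens, on instruments whose prices sum to at most $B$.

Build a tree of segments, starting from the initial configuration at depth $0$. For each screen in a segment of depth less than $2k$, draw the candidate strings for its instrument. There are at most $J=O_{k,\varepsilon}(\sqrt B)$ of them. For each candidate, attach the segment that follows if this screen reports and that candidate is selected, using fresh fair signs and screen sizes. The reported sign needs no branch, because it affects only the final majority.

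No call is needed to build this tree. Now make all its calls in parallel, with separate calls for each screen and each string selection. Then follow the path that the responses determine. This path has exactly the law of III.

There are at most $(BJ)^j$ segments at depth $j$. The screens of each have expected cost $O(BK\Lambda^2)$. String selection adds at most $2B^2$ for each segment of depth less than $2k$. The total is
$$O_k\big((BJ)^{2k}BK\Lambda^2\big)=O_{k,\varepsilon}\big(B^{3k+1}\log^2(2B)\big).\qquad∎$$

**Proof of part (b).** Let $N=G^2$ for an integer $G\ge2$. Take a tree of depth $2k$ in which each internal node has $NG$ children, indexed by pairs $(i,g)\in[N]\times[G]$. Every node holds $N$ unit-cost instruments of its own.

A prompt consists of four independent uniform choices: a root-to-leaf path, one *expert* among the instruments at that leaf, a sign $e$, and the label $y$. If the path leaves its depth-$j$ node through child $(i,g)$, instrument $i$ of that node has bias
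$$e(-1)^j\Big(\frac12+\frac g{4G}\Big).$$
The expert has bias $y/2$. All other biases are zero. Exactly $k$ instruments are systematically wrong.

A circuit can follow the path. At each node it calls every instrument $O_{k,\varepsilon}(\log N)$ times, which finds the biased one and its sign. At an internal node, $O_{k,\varepsilon}(G^2)$ further calls estimate that bias to within less than $1/(8G)$ and reveal $g$. At the leaf it predicts the expert's sign. By Hoeffding's inequality, its error is at most $\varepsilon$ with budget $B=\Theta_{k,\varepsilon}(N\log N)$.

The expert is uniform among $M=(NG)^{2k}N=N^{3k+1}$ instruments and is independent of a cascade's list. A cascade of expected cost $C'$ makes more than $4C'$ calls with probability at most $1/4$. So it calls the expert with probability at most $1/4+4C'/M$.

The expert's identity and all other responses are jointly independent of $y$. The cascade therefore errs with conditional probability $1/2$ when it never calls the expert. Its error is at least $\frac12(\frac34-4C'/M)$, so error at most $1/4$ requires $C'\ge N^{3k+1}/16$. ∎

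### B.5 Proof of Proposition 1

In both parts the label is uniform. An *expert* has bias $y$, and every other instrument has bias zero. Suppose a cascade has error at most $1/4$ and expected cost $C'$. Truncating it after $M=\lfloor10C'\rfloor$ calls leaves error at most $0.35$. We may fix its randomness without increasing this error, and then grant it all $M$ responses.

**(a)** Let one uniformly chosen instrument among $n$ be an expert. The circuit tries the instruments in turn. It leaves an instrument as soon as two responses differ. It stops and predicts their common value once $r=\lceil\log_2(200n)\rceil$ responses agree. Its error is at most $n2^{1-r}\le0.01$, and its expected cost is at most $3n+r$.

Suppose $M\le(n\log_2n)/20$, and let $m_i$ count the cascade's calls to $i$. The set $I=\{i:m_i\le\frac12\log_2n\}$ has at least $0.9n$ elements. Condition on the label and on the expert lying in $I$. The $\chi^2$-divergence of the responses from independent fair signs is
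$$\frac1{|I|^2}\sum_{i\in I}(2^{m_i}-1)\le\frac{\sqrt n}{|I|}=o(1).$$
The error is thus at least $0.45-o(1)$, a contradiction for large $n$.

**(b)** Take $\ell$ base instruments. Each is independently an expert with probability $q=1/(20\sqrt\ell)$. Let $I$ be the set of base experts. For every $\omega\in\{-1,+1\}^\ell$ with at least $\ell/3$ entries of each sign, add one instrument. It is an expert exactly when $\omega$ is constant on $I$.

The circuit calls the base instruments and obtains a string $X$, which is constant on $I$. Given $y$, the entries of $X$ are independent with mean $yq$. So the instrument indexed by $X$ exists except with probability $e^{-\Omega(\ell)}$. When it exists it is an expert, and the circuit returns its response.

Any fixed added instrument is an expert with probability at most $2(1-q)^{\ell/3}\le2e^{-\sqrt\ell/60}$. Replacing all the added instruments by fair signs therefore changes the cascade's error by at most $2Me^{-\sqrt\ell/60}$.

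After this replacement, the cascade's only information is at most one response from each base instrument. By Pinsker's inequality, under either label these responses are within total variation $\sqrt{\ell q^2/2}<0.04$ of fair signs. Its error is then at least $0.46$. Hence $2Me^{-\sqrt\ell/60}\ge0.11$, which gives $C'=\Omega(e^{\sqrt\ell/60})$. ∎
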